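# Tight Entanglement and Depth Bounds for Oblivious State Preparation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious state preparation is a random pure state on $n=\log_2N$ qubits that has overlap at least $\gamma$ with any fixed target, except with probability $\delta$. Carrera Vazquez and Sobczyk introduced it to compute spectral gaps, and obtained $\gamma=1/(2N)$ with $O(N)$ gates. We determine, for fixed $\delta$, how the best possible overlap depends on entanglement and on depth. Over all distributions of matrix product states with bond dimension $\chi$, in a fixed qubit order, it is $N^{-1/2}e^{-\Theta(n/\chi)}$ up to constant factors. Bond dimension $\Theta(\log N)$ is therefore necessary and sufficient for the optimal overlap $\Theta(N^{-1/2})$. The main step is a hard target made of independent random blocks whose sizes follow the ruler sequence. We also show that depth $\Theta(\log\log\log N)$ is necessary and sufficient with all-to-all connectivity, where our circuits use $O(\log N)$ gates and ancillas. Constant depth already gives overlap $N^{-1/2-\eta}$ for any fixed $\eta>0$.

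## 1 Introduction

Iterative eigensolvers, classical and quantum, need a starting vector that is not nearly orthogonal to the eigenvector they seek. In the quantum ground energy algorithm of Lin and Tong [2], the cost is inversely proportional to this overlap. When nothing is known about the eigenvector, the starting vector is drawn at random. Carrera Vazquez and Sobczyk [1, Def. 2.1] formalized the requirement, and we study the resulting optimization problem.

**Problem 1.1 (Optimal oblivious state preparation).** Let $N=2^n$. A random unit vector $x\in(\mathbb C^2)^{\otimes n}$ is a *$(\gamma,\delta)$-oblivious state preparation* (OSP) if, for every fixed unit vector $y$,
$$\Pr\big[|\langle x|y\rangle|<\gamma\big]\le\delta .$$
Given a class $\mathcal C$ of states and $\delta\in(0,1)$, find the supremum $\gamma^*$ of the overlaps $\gamma$ achieved by OSPs supported on $\mathcal C$.

Without restrictions on $\mathcal C$, the answer is $\Theta(N^{-1/2})$ for fixed $\delta$. We therefore write $\gamma^*=N^{-1/2}e^{-\mathcal L}$ and call $\mathcal L$ the *loss* of the class.

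Two classes are of particular interest. Outputs of shallow circuits are cheap on a quantum computer. Matrix product states (MPS), also called tensor trains, are cheap on a classical one, and serve as starting vectors and sketches in tensor network methods.

### 1.1 Existing constructions and bounds

The construction of [1, Lemma 2.1] applies a randomized Hadamard transform to a random sign vector. It is a $(\frac1{2N},\frac25)$-OSP with $O(N)$ gates.

Approximate designs give overlap $\Omega(N^{-1/2})$ with constant probability, by the Paley–Zygmund inequality. They can be generated in depth $O(\log n)$ on a line [3, 4], and in depth $O(\log\log n)$ with all-to-all connectivity and ancillas [3, 5]. These depths are optimal for designs [3, 5]; see also [6].

These results leave Problem 1.1 open in both directions. Below the design threshold, Paley–Zygmund gives only a vanishing success probability. Conversely, a large moment can be caused by rare events, so failing to be a design does not prevent a distribution from being a good OSP.

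For MPS, the closest works analyze particular distributions. Lami, De Nardis and Turkeshi [8] computed the overlaps of Haar-random MPS [7] with basis states and found a crossover at $\chi\propto n$. Rakhshan and Rabusseau [9] bounded the variance of Gaussian tensor-train sketches by $e^{O(n/\chi)}$. These results suggest the scale $n/\chi$, but do not exclude better distributions, such as ones built from error-correcting codes. For $\chi=1$, Meyer, Swartworth and Woodruff [10] showed that an exponential loss is unavoidable. We know of no earlier lower bound of order $n/\chi$ for arbitrary distributions.

### 1.2 Contributions and methodology

**Theorem 1.1 (Informal, see Theorems 3.1, 3.2, 5.1, 5.2 and Corollary 5.1).** *Fix $\delta\in(0,1)$, and let $d$ exceed an absolute constant. Up to additive constants depending only on $\delta$, the loss is as follows.*

| Class of pure states | Loss | Threshold for $\gamma^*=\Theta(N^{-1/2})$ |
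|---|---|---|
| Bond dimension $\chi$, fixed qubit order | $\Theta(n/\chi)$ | $\chi=\Theta(n)$ |
| Depth $d$ on a line | $n\,2^{-\Theta(d)}$ | $d=\Theta(\log n)$ |
| Depth $d$, all-to-all, with ancillas | $n\,2^{-2^{\Theta(d)}}$ | $d=\Theta(\log\log n)$ |

*The last row is attained with $O(n)$ gates and ancillas.*

Our main result is the lower bound in the first row. It also shows that the exponent in [9] is optimal, up to a constant, among all isotropic tensor-train sketches (Corollary 5.1).

The lower bounds concern pure initial states, as in [1]. They are not query lower bounds for the spectral gap problem. For example, an algorithm with an $n$-qubit reference register can start from a maximally entangled state instead.

#### Lower bounds

Project $\Theta(\log\chi)$ consecutive qubits at the end of an MPS onto a Haar-random vector. Their reduced state has rank at most $\chi$, so the squared norm has relative variance $\Omega(1/\chi)$. This is the effect measured by the subentropy [12]. Repeating it gives a loss of only $n/(\chi\log\chi)$.

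To gain $\Omega(1/\chi)$ from a constant number of qubits, we use blocks of sizes $1,2,1,3,1,2,1,\dots$. Measuring a block of dimension $D$ adds the purities of the cuts on its two sides, up to a factor $1+1/D$. For these sizes the factors have a bounded product, and the average block has constant size.

#### Constructions

We compute $\langle x|y\rangle$ by removing a few qubits of $y$ at a time, and bound a negative moment of the change in norm at each step. This controls the typical overlap even far below the design threshold. For low depth, each step uses a linear-size error-correcting code, and gate teleportation [16] lets the steps run in parallel.

### 1.3 Notation

A unit vector has *bond dimension at most $\chi$* if its Schmidt rank across every cut $\{1,\dots,i\}\,|\,\{i+1,\dots,n\}$ is at most $\chi$. The weight of a Pauli string $P$ is $|P|$. For a random variable, $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. The Frobenius norm is $\|\cdot\|_F$, and $\widetilde O$ hides logarithmic factors.

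### 1.4 Model of computation

Circuits start from the all-zero state and consist of layers of disjoint one- and two-qubit gates. All-to-all circuits may use ancillas, which must end unentangled from the $n$ output qubits. Circuits on a line have nearest-neighbor gates and no ancillas. The circuit is drawn classically from an arbitrary distribution.

### 1.5 Outline

Section 2 analyzes the steps used by the constructions of Section 3. Section 4 applies them to singular value estimation. Section 5 proves the lower bounds, and Section 6 concludes. Appendix A collects standard and imported facts.

## 2 Main subroutines

### 2.1 Removing qubits in sequence

Let $M$ be a random linear map that removes $r$ qubits. For a unit vector $\psi$, which may include qubits that $M$ does not touch, we call $R=2^r\|M\psi\|^2$ the *ratio* of $M$.

**Lemma 2.1.** *Let $x$ be a random unit vector with $\langle x|=M_T\cdots M_1$ for independent maps $M_t$. Let $s>0$, and suppose that the ratio of $M_t$ satisfies $\mathbb ER^{-s}\le a_t<\infty$ for every $\psi$. Then, for every $\delta$, $x$ is a $(\gamma,\delta)$-OSP with*
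$$\gamma=N^{-1/2}\Big(\delta\big/\textstyle\prod_ta_t\Big)^{1/(2s)}.$$

*Proof.* Apply the maps to $y$ in order, normalizing after each. The intermediate vectors are almost surely nonzero, and $Z=N|\langle x|y\rangle|^2$ is the product of the ratios. Successive conditioning gives $\mathbb EZ^{-s}\le\prod_ta_t$. Apply Markov's inequality. ∎

### 2.2 Haar steps

**Lemma 2.2.** *Let $M$ apply a Haar-random unitary to qubits of total dimension $2q$, and then apply $\langle0|$ to one of them. Then $\mathbb ER^{-1/2}\le e^{1/(2q)}$. If $q=1$, then $\mathbb ER^{-s}\le2^{-s}/(1-s)$ for $0<s<1$.*

*Proof.* Diagonalize the reduced state of $\psi$ on these qubits. This writes $R$ as a convex combination of variables distributed as $2\beta$, where $\beta\sim\mathrm{Beta}(q,q)$. By convexity, $\mathbb ER^{-s}\le\mathbb E(2\beta)^{-s}$.

For $q=1$, $\beta$ is uniform. This gives the second claim, and the first because $\sqrt2\le e^{1/2}$. For $q\ge2$,
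$$\mathbb E(2\beta)^{-1}=\frac{2q-1}{2q-2}\le1+\frac1q,$$
and the first claim follows from Cauchy–Schwarz. ∎

### 2.3 Coded steps

**Lemma 2.3.** *There is an integer constant $C$ with the following property. For every $k\ge1$ there is a Clifford unitary $S$, on registers $A$ and $W$ of $k$ and $Ck$ qubits, such that every Pauli string $P\ne I$ on $A$ satisfies*
$$S^\dagger PS=P\otimes X_W^{c},\qquad |c|\ge24k,$$
*for some bit string $c$. It can be implemented with $O(k)$ gates and clean ancillas, in depth $O(\log(k+1))$.*

*Proof.* Repeat the code of Theorem A.1 a constant number of times and pad with zeros. This gives a linear map $E:\mathbb F_2^k\to\mathbb F_2^{Ck/2}$ with $|Eu|\ge24k$ for $u\neq0$.

Split $W$ into halves $W_1,W_2$. Let $G_1$ map $|u\rangle_A|w\rangle_{W_1}$ to $|u\rangle|w+Eu\rangle$. Let $G_2$ be the same map with target $W_2$, conjugated by Hadamard gates on $A$. For $S=G_1G_2$,
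$$S^\dagger X^uZ^vS=X^uZ^v\otimes X^{Eu}_{W_1}\otimes X^{Ev}_{W_2}.$$
To implement $G_i$, write each gate of the encoder into a fresh ancilla, add the output to $W_i$, and uncompute. Fan-in and fan-out are bounded, so each layer of the encoder takes constant depth. ∎

A *coded step of size $k$* is the map
$$M=\langle\phi|_{AQ}\;T_A\,S\,T_W,$$
where $T_A$ and $T_W$ apply independent Haar-random one-qubit gates to the qubits of $A$ and $W$. In a *plain* step, $Q$ is empty and $\phi=|0^k\rangle$. In a *link* step, $Q$ has $k$ further qubits and $\phi$ consists of $k$ Bell pairs between $A$ and $Q$. The step removes $A\cup Q$ and keeps $W$.

**Lemma 2.4.** *A coded step of size $k$ satisfies $\mathbb ER^{-1/8}\le1+2^{1-k}$.*

*Proof.* We first show that $R$ is close to $1$. Let $\rho$ be the reduced state of $ST_W\psi$ on $AQ$, and let $\phi'=T_A^\dagger\phi$. Expanding in the at most $16^k$ Pauli strings on $AQ$,
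$$R=\sum_P\langle\phi'|P|\phi'\rangle\operatorname{tr}(\rho P).$$
The identity contributes $1$. Other strings that are trivial on $A$ contribute $0$, because $\phi'$ is maximally mixed on $Q$.

For each remaining string, $S^\dagger PS=P\otimes X^c$ with $w=|c|\ge24k$. Conjugation by $T_W$ turns each factor $X$ into $\sum_ar_a\sigma_a$, where $r$ is uniform on the unit sphere and $\mathbb Er_ar_b=\delta_{ab}/3$. Let $B$ be the partial trace of $P|\psi\rangle\langle\psi|$ onto the support of $c$. Its trace norm is at most $1$, so
$$\mathbb E\operatorname{tr}(\rho P)^2=3^{-w}\!\!\sum_{\sigma\in\{X,Y,Z\}^w}\!\!|\operatorname{tr}B\sigma|^2\le(2/3)^w\|B\|_F^2\le(2/3)^{24k}.$$
Hence $\mathbb E|R-1|\le16^k(2/3)^{12k}\le8^{-k}$.

Next we show that $\mathbb ER^{-1/4}\le2^k$. Fix $T_W$ and project one qubit, or one pair, at a time. It suffices to bound the conditional moment of each of the $k$ factors by $2$. For a single qubit, use Lemma 2.2.

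For a pair with Bell state $\Phi$, use the basis consisting of $\Phi$ and $(i\sigma_a\otimes I)\Phi$, $a=1,2,3$. Up to a phase, the rotated Bell state is a uniform real unit vector $t\in\mathbb R^4$ in this basis. The factor is $4t^\top(\operatorname{Re}\tau)t$ for a density matrix $\tau$. It is therefore a convex combination of variables distributed as $4t_1^2$. The density of $t_1$ is at most $2/\pi$, so $\mathbb E(4t_1^2)^{-1/4}\le8/(\pi\sqrt2)<2$.

Finally, $R^{-1/8}\le1+|R-1|$ when $R\ge\frac12$, and $\Pr[R<\frac12]\le2\cdot8^{-k}$. By Cauchy–Schwarz,
$$\mathbb ER^{-1/8}\le1+8^{-k}+\sqrt{2^k\cdot2\cdot8^{-k}}\le1+2^{1-k}.\qquad∎$$

## 3 Main constructions

The first construction is the standard sequentially generated random MPS [7, 8]. We bound its lower tail for every target.

**Theorem 3.1.** *For all integers $n,\chi\ge1$ and all $\delta\in(0,1)$, there is a $(\gamma,\delta)$-OSP of bond dimension at most $\chi$ with*
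$$\gamma=\delta\,e^{-1-n/\chi}\,N^{-1/2}.$$

*Proof.* Let $b=\lfloor\log_2\chi\rfloor$. Take independent Haar-random unitaries $U_i$ on qubits $i,\dots,\min(i+b,n)$, and set $x=U_1^\dagger\cdots U_n^\dagger|0^n\rangle$.

A cut after qubit $j\le b$ has rank at most $2^b$. For $j>b$, consider the state just before $U_{j-b}^\dagger$ is applied. Its first $j-b$ qubits are zero, so its rank across the cut is at most $2^b$. The remaining gates act on the left of the cut and preserve this rank.

The functional $\langle x|$ is a product of Haar steps with $q_i=2^{\min(b,n-i)}$, and
$$\sum_i\frac1{2q_i}\le\frac n{2^{b+1}}+1\le\frac n\chi+1 .$$
Apply Lemmas 2.1 and 2.2 with $s=\frac12$. ∎

For $\chi=1$ the method gives the exact exponent. The converse below follows the idea of [10], and related extremal properties of product states appear in [11].

**Proposition 3.1.** *For product states and fixed $\delta$, $\gamma^*=e^{-n/2+O(\sqrt n)}=N^{-0.7213\ldots+o(1)}$.*

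*Proof.* Take $b=0$ above, and $s=n^{-1/2}$ in Lemmas 2.1 and 2.2. This gives $\gamma=\delta^{1/(2s)}(1-s)^{n/(2s)}=e^{-n/2-O(\sqrt n)}$.

Conversely, let $y$ be a product of independent Haar-random qubits. For any product state $x$, the variable $-\ln|\langle x|y\rangle|^2$ is a sum of $n$ independent standard exponentials. By Chebyshev's inequality, $\Pr_y[|\langle x|y\rangle|^2\ge e^{-n+t}]\le n/t^2$. Take $t^2=2n/(1-\delta)$ and average over $x$. ∎

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following holds for $n\ge2$ and every integer $1\le k\le\lceil\log_2n\rceil$. There is a random state that is a $(\gamma,\delta)$-OSP for every $\delta\in(0,1)$, with*
$$\gamma=c\,\delta^4e^{-n/2^k}N^{-1/2}.$$
*It can be prepared in either of two ways:*

1. *with all-to-all connectivity, using depth $O(\log(k+1))$ and $O(n)$ gates and clean ancillas;*
2. *on a line, using depth $O(k)$.*

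*Proof.* Let $\kappa$ be the least power of two with $\kappa\ge k+3$. If $n<5C^2\kappa$, then $n$ is bounded, and Theorem 3.1 with $\chi=1$ suffices. Assume otherwise.

*Layout.* Let $k_1,\dots,k_t$ consist of $t_0\ge1$ copies of $\kappa$, followed by $\kappa/2,\kappa/4,\dots,1$. Divide the qubits into $t$ consecutive groups. Group $j\ge2$ consists of a register $A_j$ of $Ck_{j-1}$ qubits and a register $W_j$ of $C^2k_{j-1}$ qubits.

These groups use $(C+C^2)(t_0\kappa+\kappa-2)$ qubits. Choose the largest $t_0$ that leaves at least $C\kappa$ qubits for group $1$. Such a $t_0$ exists, and group $1$ then has $O(\kappa)$ qubits.

We define $\langle x|$ by the following independent steps.

1. In group $1$, apply plain steps of size $\kappa$, and at most one smaller plain step, until $C\kappa$ qubits remain. Call them $Q_1$.
2. For $j=2,\dots,t$, apply the link step on $A_j,W_j,Q_{j-1}$. Then apply plain steps of size $k_j$ inside $W_j$ until $Ck_j$ qubits remain. Call them $Q_j$. This takes at most $2C^2$ plain steps.
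3. Remove the $C$ qubits of $Q_t$ by Haar steps with $q=1$.

Each plain step in group $j$ leaves at least $Ck_j$ qubits there, so its register $W$ can be chosen within the group.

*Overlap.* We multiply the bounds on $\mathbb ER^{-1/8}$. At most $n$ coded steps have size at least $\kappa$, and together they contribute at most $\exp(2n2^{-\kappa})$. Each value $k_j<\kappa$ occurs once and accounts for $O(1)$ steps of size at least $k_j$. These contribute a constant factor in total, as do the smaller step in group $1$ and the final Haar steps. Lemma 2.1 gives $\gamma\sqrt N\ge c\delta^4\exp(-8n2^{-\kappa})$, as required.

*Cost.* The unitary part of every step acts within one group, and no step touches a removed qubit. All projections can therefore be moved to the end. This gives
$$x=(V_1\otimes\cdots\otimes V_t)^\dagger\phi_0,$$
where $V_j$ is the product of the $O(1)$ unitary parts in group $j$. The state $\phi_0$ consists of zeros and of Bell pairs between $Q_{j-1}$ and $A_j$. Lemma 2.3 proves item 1.

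On a line, each $S$ is a Clifford unitary on $O(k)$ consecutive qubits. The Bell pairs are created by Clifford unitaries on adjacent groups, in two rounds. Theorem A.2 proves item 2. ∎

For fixed $\delta$, $O(n^2)$ random bits suffice. Sampling each of the $O(n)$ random gates to precision $2^{-\Theta(n)}$ changes the state by at most $\gamma/2$.

## 4 Complexity of singular value estimation

The subroutine $\mathsf{QSMIN}$ of [1, Lemma 2.2] estimates the squared smallest singular value of a Hermitian matrix of norm at most $1$, to additive error $\epsilon$. It takes a block-encoding with scale $a$ and error at most $\epsilon/(4a)$, and a $(\gamma,\frac25)$-OSP. It uses $\widetilde O(a^2/(\gamma\epsilon))$ queries and $\widetilde O(1/\gamma)$ state preparations. Section 3 gives the following options, where $\eta>0$ is any constant.

| Initial state | Factor $1/\gamma$ | Gates per preparation |
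|---|---|---|
| [1, Lemma 2.1] | $2N$ | $O(N)$ |
| Product state | $O(N^{0.722})$ | $\log_2N$ |
| Constant depth | $O(N^{1/2+\eta})$ | $O(\log N)$ |
| Depth $O(\log\log\log N)$ | $O(\sqrt N)$ | $O(\log N)$ |

The gates spent on state preparation in one call thus drop from $\widetilde O(N^2)$ to $\widetilde O(\sqrt N)$. Designs also achieve this count up to logarithmic factors. The eigenvalue counting step of [1] is unaffected.

## 5 Lower bounds

It suffices to find one random target that is hard for every state in the class.

**Lemma 5.1.** *Suppose a random unit vector $y$ satisfies $\mathbb E|\langle y|x\rangle|\le\alpha N^{-1/2}$ for all $x\in\mathcal C$. Then every $(\gamma,\delta)$-OSP supported on $\mathcal C$ has $\gamma\le\frac{\alpha}{1-\delta}N^{-1/2}$.*

*Proof.* For each $y$ we have $(1-\delta)\gamma\le\mathbb E_x|\langle y|x\rangle|$. Average over $y$. ∎

### 5.1 Bond dimension

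**Theorem 5.1.** *For all integers $n,\chi\ge1$ there is a random unit vector $y$, with $\mathbb E|y\rangle\langle y|=I/N$, such that every $x$ of bond dimension at most $\chi$ satisfies*
$$\mathbb E|\langle y|x\rangle|\le2e^{-n/(1232\chi)}N^{-1/2}.$$
*Consequently, every $(\gamma,\delta)$-OSP of bond dimension at most $\chi$ has $\gamma\le\frac2{1-\delta}e^{-n/(1232\chi)}N^{-1/2}$.*

The target is a tensor product of independent Haar-random vectors $y_B$ on blocks $B$ of consecutive qubits. Write $D_B=2^{|B|}$.

Fix a unit vector $\psi$. A *run* $J$ is a sequence of adjacent blocks, and an empty run is a cut. Contract $\psi$ with $\sqrt{D_B}\,\langle y_B|$ for every $B\in J$. View the result as a matrix $X_J$, with rows indexed by the qubits to the left of $J$ and columns by those to its right. Define
$$p(J)=\mathbb E\|X_JX_J^\dagger\|_F^2=\mathbb E\|X_J^\dagger X_J\|_F^2 .$$
For an empty run, this is the purity of $\psi$ across the cut.

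**Lemma 5.2 (Merging).** *If $J$ consists of a run $J_1$, a block $B$ and a run $J_2$, in this order, then*
$$p(J)\ge\frac{p(J_1)+p(J_2)}{1+1/D_B}.$$

*Proof.* Fix the vectors on $J_1$ and $J_2$. Write $X_J=\sqrt{D_B}\sum_s\overline{(y_B)_s}\,A_s$, where the matrices $A_s$ do not depend on $y_B$. Formula (A.1) gives
$$\mathbb E_{y_B}\|X_JX_J^\dagger\|_F^2=\frac{\big\|\sum_sA_sA_s^\dagger\big\|_F^2+\big\|\sum_sA_s^\dagger A_s\big\|_F^2}{1+1/D_B}.$$

Since $\mathbb E\,D_{B'}|y_{B'}\rangle\langle y_{B'}|=I$, averaging over a block $B'$ replaces its contraction by a partial trace. Therefore
$$\mathbb E_{J_2}\sum_sA_sA_s^\dagger=X_{J_1}X_{J_1}^\dagger,\qquad \mathbb E_{J_1}\sum_sA_s^\dagger A_s=X_{J_2}^\dagger X_{J_2}.$$
By Jensen's inequality, the two terms in the numerator have expectations at least $p(J_1)$ and $p(J_2)$. ∎

A *ruler of order $0$* is an empty run. A *ruler of order $h$* is a block of $h$ qubits between two rulers of order $h-1$. It has $2^h-1$ blocks and $2^{h+1}-h-2$ qubits.

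If $\psi$ has bond dimension at most $\chi$, every cut has purity at least $1/\chi$. By Lemma 5.2 and induction, a ruler $J$ of order $h$, placed anywhere, satisfies
$$p(J)\ge\frac{2^h}\chi\prod_{i=1}^h\frac1{1+2^{-i}}\ge\frac{2^h}{3\chi}.\tag{1}$$

This will give a lower bound on a variance. The next lemma shows that, when few blocks are involved, the variance cannot be due only to very rare events.

**Lemma 5.3.** *Let $\rho$ be a density matrix on $m$ blocks. Put $Z=\operatorname{tr}\big(\rho\bigotimes_BD_B|y_B\rangle\langle y_B|\big)$. If $\operatorname{Var}Z\ge v_0>0$ and $4^m\sqrt{v_0}\le2$, then $\mathbb E\sqrt Z\le1-v_0/16$.*

*Proof.* Let $f=Z-1$ and $v=\mathbb Ef^2$, and note that $\mathbb Ef=0$. Lemma A.1 applies to $f$, and gives $\mathbb E|f|^3\le\|f\|_2\|f\|_4^2\le4^mv^{3/2}$. Using $(1+\sqrt Z)^2\le2(2+f)$ and then Cauchy–Schwarz,
$$1-\mathbb E\sqrt Z=\frac12\mathbb E\frac{f^2}{(1+\sqrt Z)^2}\ge\frac14\mathbb E\frac{f^2}{2+f}\ge\frac{v^2}{4\,\mathbb E[f^2(2+f)]}\ge\frac v{4(2+4^m\sqrt v)}.$$
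The last expression increases with $v$, and is at least $v_0/16$ at $v=v_0$. ∎

*Proof of Theorem 5.1.* Let $m=2^h$ be the largest power of two with $m\,16^m\le28\chi$. The value $m=1$ always qualifies. By maximality,
$$28\chi<2m\cdot256^m\le2^{9m}.$$
A *segment* is a block $B_0$ of $9m$ qubits followed by a ruler $J$ of order $h$. It has $m$ blocks and at most $11m$ qubits. Place as many segments as fit, starting from the left. Any remaining qubits form one final block. This defines $y$.

*One segment.* Let $\psi$ have bond dimension at most $\chi$, with a segment on its leftmost qubits. The rows of $X_J$ are then indexed by $B_0$. Put $D=2^{9m}$ and
$$Z=D\,\langle y_{B_0}|X_JX_J^\dagger|y_{B_0}\rangle .$$
This is the variable of Lemma 5.3 for the reduced state of $\psi$ on the segment. By (A.1) and $\mathbb E\operatorname{tr}X_JX_J^\dagger=1$,
$$\mathbb EZ^2=\frac{\mathbb E(\operatorname{tr}X_JX_J^\dagger)^2+p(J)}{1+1/D}\ge\frac{1+p(J)}{1+1/D}.$$
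Combining this with (1) and $D>28\chi$,
$$\operatorname{Var}Z\ge\frac{p(J)-1/D}{1+1/D}\ge\frac{28}{29}\Big(\frac m{3\chi}-\frac1{28\chi}\Big)\ge\frac m{7\chi}=:v_0 .$$
Our choice of $m$ gives $4^m\sqrt{v_0}\le2$. Hence
$$\mathbb E\sqrt Z\le e^{-m/(112\chi)}.\tag{2}$$

*All segments.* Contract $x$ with $y$ from left to right, normalizing after each segment. If a contraction vanishes, so does the overlap. Otherwise $N|\langle y|x\rangle|^2$ is the product of the successive variables $Z$.

Contracting qubits cannot increase a Schmidt rank. So (2) holds for each segment, conditionally on the earlier ones. The final block contributes at most $1$, by Jensen's inequality. There are at least $n/(11m)-1$ segments, and $m\le2\chi$. Therefore
$$\sqrt N\,\mathbb E|\langle y|x\rangle|\le\exp\Big(-\frac n{1232\chi}+\frac m{112\chi}\Big)\le2e^{-n/(1232\chi)} .$$
Lemma 5.1 gives the bound on $\gamma$. ∎

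**Corollary 5.1.**

1. *Every $(\gamma,\delta)$-OSP of depth $d$ on a line has $\gamma\le\frac2{1-\delta}\exp\!\big(-\frac n{2464\cdot2^d}\big)N^{-1/2}$.*
2. *If a random state of bond dimension at most $\chi$ satisfies $\mathbb E|\langle x|y\rangle|^4\le K/N^2$ for all unit $y$, then $K\ge\frac14e^{n/(616\chi)}$.*
3. *Let $\Omega$ be a random $r\times N$ matrix whose rows are multiples of states of bond dimension at most $\chi$. Suppose $\mathbb E\,\Omega^\dagger\Omega=I$, and $\Pr[\|\Omega y\|\ge\frac12]\ge\frac12$ for all unit $y\in\mathbb C^N$. Then $r\ge\frac1{64}e^{n/(616\chi)}$.*

*Proof.* (1) Two adjacent cuts cannot be crossed in the same layer, so one of them is crossed at most $d/2$ times. Each crossing multiplies the Schmidt rank by at most $4$. Adjacent ranks differ by at most a factor of $2$, so $\chi\le2^{d+1}$.

(2) Draw $y$ from Theorem 5.1 and put $Z=N|\langle x|y\rangle|^2$. Hölder's inequality gives $1=(\mathbb EZ)^3\le(\mathbb E\sqrt Z)^2\,\mathbb EZ^2\le4e^{-n/(616\chi)}K$.

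(3) The norms of the rows have expected sum at most $\sqrt{rN}$. For the same $y$,
$$\tfrac14\le\mathbb E\|\Omega y\|\le\sum_i\mathbb E|(\Omega y)_i|\le2\sqrt r\,e^{-n/(1232\chi)}.\qquad∎$$

### 5.2 Depth with all-to-all connectivity

Here we use light cones, as do the lower bounds for designs [3]. Independence between many regions turns the local estimates into a bound on the typical overlap.

**Theorem 5.2.** *Every $(\gamma,\delta)$-OSP of depth at most $d$, with all-to-all connectivity and any number of ancillas that end unentangled from the output, has*
$$\gamma\le\frac1{1-\delta}\exp\big(-n\,2^{-9\cdot2^d}\big)N^{-1/2}.$$

*Proof.* Fix a circuit with $U|0\rangle=x\otimes a$, and put $\ell=2^d$. The forward and backward light cones of a qubit each have size at most $\ell$.

*Singular marginals.* For each input qubit $i$, including ancillas, define
$$H_i=(I\otimes\langle a|)\,U|1\rangle\langle1|_iU^\dagger\,(I\otimes|a\rangle)\succeq0 .$$
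This operator is supported on the set $L_i$ of output qubits in the forward cone of $i$. A vector $x'$ is annihilated by every $H_i$ exactly when $U^\dagger(x'\otimes a)$ is a multiple of $|0\rangle$. The common kernel is therefore spanned by $x$.

Call $i$ *active* if $H_i\ne0$. The sets $L_i$ with $i$ active cover the output. Otherwise the common kernel would be invariant under all operators on some qubit, and would have even dimension. So at least $n/\ell$ indices are active. For each of them, the marginal $\rho_i$ of $x$ on $L_i$ is singular, because $\operatorname{tr}H_i\rho_i=0$.

For a given $i$, the backward cone of $L_i$ meets that of $L_{i'}$ for at most $\ell^4$ indices $i'$. A greedy choice gives at least $n/\ell^5$ active indices whose sets have disjoint backward cones. The joint marginal on these sets is $\bigotimes_i\rho_i$.

*The target.* Let $y$ be a product of independent Haar-random qubits. For each chosen $i$, put $D=2^{|L_i|}$ and $Z_i=D\langle y_{L_i}|\rho_i|y_{L_i}\rangle$. Since $\rho_i$ has rank at most $D-1$, a Pauli expansion gives
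$$\operatorname{Var}Z_i=\sum_{P\ne I}3^{-|P|}\operatorname{tr}(\rho_iP)^2\ge3^{-\ell}\big(D\operatorname{tr}\rho_i^2-1\big)\ge\frac{3^{-\ell}}{D-1}\ge6^{-\ell}.$$
Also $Z_i\le2^\ell$, so
$$1-\mathbb E\sqrt{Z_i}=\frac12\mathbb E\frac{(Z_i-1)^2}{(1+\sqrt{Z_i})^2}\ge\frac1{8\cdot12^\ell}.$$

Averaging $N|\langle y|x\rangle|^2$ over the qubits of $y$ outside the chosen sets gives $\prod_iZ_i$. By Jensen's inequality and independence,
$$\sqrt N\,\mathbb E|\langle y|x\rangle|\le\prod_i\mathbb E\sqrt{Z_i}\le\exp\Big(-\frac n{8\ell^512^\ell}\Big)\le\exp(-n2^{-9\ell}).$$
The distribution of $y$ does not depend on $U$, so Lemma 5.1 applies. ∎

The same target shows that the gate count in Theorem 3.2 is optimal for overlap $\Omega(N^{-1/2})$. A circuit with $g$ two-qubit gates leaves at least $n-2g$ output qubits in pure states, and each contributes a factor $\sqrt{8/9}$.

## 6 Conclusion

We determined the loss of oblivious state preparation with bounded bond dimension up to constants, and the depth needed for a given loss up to a constant factor. In particular, no distribution of MPS in a fixed qubit order improves on the order $n/\chi$ attained by Haar-random MPS.

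The optimal constant in this exponent remains open. Our hard target also depends on the order of the qubits. We do not know whether the bound persists when each state in the distribution may use its own order.

## A Preliminaries on Haar moments and circuits

For a Haar-random unit vector $y\in\mathbb C^D$,
$$\mathbb E(|y\rangle\langle y|)^{\otimes t}=\frac{\sum_{\pi\in S_t}\pi}{D(D+1)\cdots(D+t-1)},\tag{A.1}$$
where $\pi$ permutes the tensor factors. The following is a standard Bonami-type inequality.

**Lemma A.1.** *Let $y=y_1\otimes\cdots\otimes y_m$ have independent Haar-random factors of arbitrary dimensions. For Hermitian $M$, the variable $f=\langle y|M|y\rangle$ satisfies $\|f\|_4\le2^m\|f\|_2$.*

*Proof.* For $m=1$, write $f=a+f_0$, where $f_0=\langle y|M_0|y\rangle$ and $M_0$ is traceless. By (A.1),
$$\mathbb Ef_0^2=\frac{\operatorname{tr}M_0^2}{D(D+1)},\qquad\mathbb Ef_0^4=\frac{3(\operatorname{tr}M_0^2)^2+6\operatorname{tr}M_0^4}{D(D+1)(D+2)(D+3)}\le9(\mathbb Ef_0^2)^2 .$$
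Thus $\|f\|_4\le|a|+\sqrt3\|f_0\|_2\le2\|f\|_2$.

For $m>1$, let $y'=(y_2,\dots,y_m)$. The case $m=1$, Minkowski's integral inequality and induction give
$$\|f\|_4\le2\big\|\|f\|_{L^2(y_1)}\big\|_{L^4(y')}\le2\big\|\|f\|_{L^4(y')}\big\|_{L^2(y_1)}\le2^m\|f\|_2.\qquad∎$$

**Theorem A.1 (Imported from [13], with fan-out reduced by [14]).** *There is a constant $\alpha>0$ such that, for every $k$, some linear map $\mathbb F_2^k\to\mathbb F_2^{O(k)}$ sends every nonzero vector to a word of weight at least $\alpha k$. It is computed by a circuit of size $O(k)$ and depth $O(\log(k+1))$, with bounded fan-in and fan-out.*

**Theorem A.2 (Imported from [15]).** *Every Clifford unitary on $m$ qubits can be implemented on a line, without ancillas, in depth $O(m)$.*
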